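# No-Refit Uncertainty Quantification for Kernel Minimax Weights in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal bag of little bootstraps (cBLB) fits a kernel estimator once per bag and then resamples frozen per-unit scores. Its justification assumes an influence-function expansion, which can fail when the dimension of the feature space is comparable to the bag size. We ask whether a bootstrap can avoid refitting without such an expansion. For cross-fitted kernel minimax weights it can, but different quantities must be frozen. With the usual scores, a nominal 95% interval can have limiting coverage below 22%, although the estimator is unbiased and asymptotically normal. We freeze instead the exact effect of deleting each unit, which has a closed form in the existing fits. We prove a normal approximation and a concentration bound for the resulting variance estimate. Neither depends on the dimension, and neither needs a correct model or convergence of any nuisance estimate. For any number of bags, the intervals cover the mean of the estimator at no less than the nominal level asymptotically. The level is exact when the effective dimension is small relative to the bag size. Besides a bounded kernel and overlap, the main condition is that leave-one-out fitted values have more than four moments, and four are not enough. For polynomial kernels and log-concave covariates on a cube of any dimension, the normal approximation error in a bag of size $b$ is $b^{-1/2+o(1)}$. The results also hold for double machine learning with known propensities, where the mean of the estimator is the average treatment effect.

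## 1 Introduction

Kernel minimax weights balance a reproducing kernel Hilbert space (RKHS) of covariate functions across treatment arms [1]. They are often combined with a cross-fitted outcome regression [2], as in double machine learning (DML) [3]. Both steps solve kernel systems, so a bootstrap that repeats them is expensive.

Kosko, Bargagli-Stoffi, Wang and Santacatterina [4] avoid this cost with a version of the bag of little bootstraps [5]. They divide $n$ observations into $s$ bags of size $b$, fit once in each bag, and resample the fitted scores. Their theorem assumes that each score equals the estimand plus an influence function plus a negligible remainder.

That assumption settles the question of refitting in advance. An observation supplies its own score, but it also changes the weights in its fold and trains the regressions for all other folds. The assumption says that the last two effects are negligible. This need not hold when many directions of the feature space are only partly learned, a situation that small bags make more likely. We therefore ask: *when the fits do not converge, is there still one number per unit that can be frozen and resampled?*

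### 1.1 Contribution

We show that the unit's exact deletion effect is such a number. Using it changes neither the point estimate nor the order of the computational cost.

Theorem 1 gives a finite-sample normal approximation for the bag estimator. It also shows that the empirical variance of the deletion effects concentrates around an upper bound for the true variance. Theorem 2 deduces coverage for any number of bags, including one. Proposition 1 verifies the conditions without modeling the outcome or the propensity. Proposition 2 shows that the usual scores fail under the same conditions, and Proposition 3 shows that our moment threshold is sharp.

The main technical step is a deterministic bound on the *operator norm* of the matrix of leave-two-out differences. It needs no structure on the coordinates of the feature vectors, which is why it applies to kernels.

### 1.2 A Partly Learned Covariate: A Setting Where Frozen Scores Undercover

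Consider a binary covariate with propensities $0.05$ and $0.95$, an outcome that is pure noise, and the kernel $1+20xx'/b$. This is how one coordinate enters a standardized linear kernel with twenty observations per dimension. Use ten folds and the weight penalty $\log 2$, as in [4].

The weights see one tenth of the bag and remove about 22% of the covariate imbalance. The regression sees nine tenths and removes about 63% of the rest. Frozen scores record the variance caused by the first adjustment only. The limiting coverage of the 95% interval is then 77% (Section 4.2).

### 1.3 Related Work

Bootstrap theory for asymptotically linear machine learning estimators is developed in [6], and Lin and Han [7] treat weighted bootstraps for DML without refitting. The direction of error of the usual cross-fitted variance estimate, and its dependence on the number of folds, are studied in [8]. Li and Wu [9] use the jackknife to capture second-order remainders under stability conditions on the nuisance fits. We assume neither an expansion nor a stability rate.

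Jiang, Mukherjee, Sen and Sur [10] prove a central limit theorem for cross-fitted augmented inverse probability weighting in proportional dimension, and identify covariance between folds. They assume isotropic Gaussian covariates and correct linear and logistic models. They obtain an explicit variance and treat an estimated logistic propensity, which we do not. Fava [11] proves normality of cross-fitted sums of conditionally centered terms under a locality condition. This is the closest work to our known-propensity case. Minimax scores are not of that form, since each weight depends on the whole held-out fold. To our knowledge, no earlier result gives normality and a valid bootstrap for minimax weights under conditions that allow arbitrary dimension and misspecification.

Our proof uses Chatterjee's covariance identity [12]. Controlling fluctuations through the operator norm of a Hessian is also his idea [13]. That result, applied to cross-validation in [14], concerns independent scalar inputs that are smooth images of Gaussians. Bounds for general inputs, such as [15], work with second differences entry by entry, whereas we need cancellation between entries. Working in $L_p$ with $p<2$ to save moments follows Trauthwein [16].

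Conservativeness of the jackknife in expectation is due to Efron and Stein [17]. See [18] for bounds on the excess and [19] for regression with many covariates. The effect of augmentation on the implied weights is described in [20].

**Paper Organization.** Section 2 defines the estimators. Section 3 gives the algorithm and the main theorems. Section 4 examines the conditions, and Section 5 concludes. The appendices contain the proofs.

## 2 Setup: Cross-Fitted Kernel Estimators

Let $Z_i=(Y_i,A_i,X_i)$ be i.i.d. with law $P$, where $A_i\in\{0,1\}$. Put $\pi_a(x)=P(A=a\mid X=x)$. Under the usual identification assumptions, the average treatment effect is
$$\theta=E\{E(Y\mid A=1,X)-E(Y\mid A=0,X)\}.$$
Let $\mathcal K$ be a measurable kernel with separable RKHS $\mathcal H$, and put $\phi_i=\mathcal K(X_i,\cdot)$. We write $x\otimes x$ for the operator $y\mapsto\langle x,y\rangle x$.

A bag $\{1,\dots,b\}$ is divided in advance into $K\ge2$ equal folds. For a fold $F$ and an arm $a$, let $I_i=\mathbf 1(A_i=a)$ and
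$$\hat m=\Big(\mathrm{Id}+\sum_{j\notin F}I_j\,\phi_j\otimes\phi_j\Big)^{-1}\sum_{j\notin F}I_jY_j\phi_j .$$
This is the Gaussian process posterior mean, with the noise variance absorbed into the kernel. Given weights $\gamma_i$, define
$$T_{F,a}=\sum_{i\in F}\big[\hat m(X_i)+I_i\gamma_i\{Y_i-\hat m(X_i)\}\big],\qquad T=\sum_F(T_{F,1}-T_{F,0}).\tag{1}$$
The bag estimate is $T/b$, and its mean is $\theta_b=ET/b$. The score frozen in [4] is the difference between arms of the bracket in (1). Unlike the implementation in [4], we fix the hyperparameters and do not stratify the folds.

### 2.1 Kernel Minimax Weights

Fix $\lambda\in(0,1]$. The weights minimize
$$\Big\|\sum_{i\in F}(1-I_i\gamma_i)\phi_i\Big\|^2+\lambda\sum_{i\in F}I_i\gamma_i^2 .$$
The solution is $\gamma_i=\hat\gamma(X_i)$, where
$$\hat\gamma=\Big(\lambda\,\mathrm{Id}+\sum_{i\in F}I_i\,\phi_i\otimes\phi_i\Big)^{-1}\sum_{i\in F}\phi_i .$$
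The remaining imbalance is $\sum_{i\in F}(1-I_i\gamma_i)\phi_i=\lambda\hat\gamma$. Hence
$$T_{F,a}=\Big\langle\hat\gamma,\ \sum_{i\in F}I_iY_i\phi_i+\lambda\hat m\Big\rangle.\tag{2}$$

### 2.2 Double Machine Learning with Known Propensities

In an experiment one may take $\gamma_i=1/\pi_a(X_i)$. Conditioning on the training folds then gives $\theta_b=\theta$, whatever the quality of $\hat m$.

### 2.3 A Common Form

In both cases each term can be written
$$T_{F,a}=\sum_i\ell_i+\langle u,Q^{-1}v\rangle,\tag{3}$$
$$Q=B+\sum_iw_i\,\xi_i\otimes\xi_i,\qquad u=\sum_id_i\xi_i,\qquad v=\sum_iy_i\xi_i,$$
with the following ingredients.

| Unit | $\xi_i$ | $w_i$ | $d_i$ | $y_i$ | $\ell_i$ |
|---|---|---|---|---|---|
| Minimax, $i\notin F$ | $(\phi_i,0)$ | $I_i$ | $0$ | $I_iY_i$ | $0$ |
| Minimax, $i\in F$ | $(0,\phi_i)$ | $I_i$ | $1$ | $I_iY_i$ | $0$ |
| DML, $i\notin F$ | $\phi_i$ | $I_i$ | $0$ | $I_iY_i$ | $0$ |
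| DML, $i\in F$ | $\phi_i$ | $0$ | $1-I_i\gamma_i$ | $0$ | $I_i\gamma_iY_i$ |

For DML, $B=\mathrm{Id}$. For minimax weights, $B(x_1,x_2)=(x_1,\lambda x_2-\lambda x_1)$ on $\mathcal H\oplus\mathcal H$, and solving the triangular system gives (2). This $B$ is not self-adjoint. In both cases, however,
$$\langle x,Bx\rangle\ge\tfrac\lambda2\|x\|^2.\tag{4}$$

## 3 Causal Bag of Little Bootstraps with Deletion Effects

A subscript $-i$ means that unit $i$ is dropped from every sum, with penalties and fold labels unchanged. The *deletion effect* of unit $i$ is
$$D_i=T-T_{-i}.$$
For a term (3), put $f=Q^{-1}v$ and $g=(Q^*)^{-1}u$. Define the leave-one-out values
$$\mu_i=\langle\xi_i,f_{-i}\rangle,\qquad\nu_i=\langle\xi_i,g_{-i}\rangle,\qquad h_i=\langle\xi_i,Q_{-i}^{-1}\xi_i\rangle .$$
The Sherman–Morrison formula gives $f-f_{-i}=Q_{-i}^{-1}\xi_i\,(y_i-w_i\mu_i)/(1+w_ih_i)$. Pairing $f$ with $u=u_{-i}+d_i\xi_i$ shows that the deletion effect on this term is
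$$\ell_i+\frac{d_i\mu_i+y_i\nu_i-w_i\mu_i\nu_i+d_iy_ih_i}{1+w_ih_i}.\tag{5}$$
Deleting a unit is the same as adding one with coefficients $(-w_i,-d_i,-y_i,-\ell_i)$. The same calculation therefore shows that (5) equals
$$\ell_i+\frac{d_if_i+y_ig_i-w_if_ig_i-d_iy_ic_{ii}}{1-w_ic_{ii}},\tag{6}$$
where $f_i=\langle\xi_i,f\rangle$, $g_i=\langle\xi_i,g\rangle$ and $c_{ij}=\langle\xi_i,Q^{-1}\xi_j\rangle$. Formula (6) involves no refitting.

**Algorithm 1 (cBLB with deletion effects).** Split $n=sb$ observations at random into $s$ bags.

1. In each bag, compute $T$. Compute each $D_i$ by summing (6) over folds and arms with the signs in (1). Let $\bar D$ be their mean.
2. Independently $r$ times, draw $(n_1,\dots,n_b)\sim\mathrm{Multinomial}(n;1/b,\dots,1/b)$ and form $T/b+n^{-1}\sum_in_i(D_i-\bar D)$.
3. Record the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of these replicates.
4. Average each endpoint over the bags.

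### 3.1 Properties

We use two conditions.

**(A1)** $\mathcal K(x,x)\le\kappa$ for all $x$. For some $\varepsilon>0$, $E\{\mathbf 1(A=a)\psi(X)^2\}\ge\varepsilon E\psi(X)^2$ for all $\psi\in\mathcal H$ and both arms.

**(A2)** For some $q>4$ and $M\ge1$, the variables $\ell_i,d_i,y_i,\mu_i,\nu_i$ of every term (3) have $L_q$ norm at most $M$.

Strict overlap implies the second part of (A1). The constants in $C$, $\lesssim$ and $O(\cdot)$ depend only on $(q,\kappa,\varepsilon,\lambda,K)$, which stay fixed. The law $P$, the covariate space, the kernel and $M$ may all change with $b$.

Write
$$\sigma^2=\frac{\operatorname{Var}T}{b},\qquad\tau^2=\operatorname{Var}D_1,\qquad\hat\tau^2=\frac1b\sum_i(D_i-\bar D)^2,$$
and assume $\sigma>0$. By symmetry, all the $D_i$ have the same law. With $\Sigma=E\,\phi_1\otimes\phi_1$, let
$$\mathcal N=\operatorname{tr}\{\Sigma(\Sigma+b^{-1}\mathrm{Id})^{-1}\}$$
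be the effective dimension. Finally, put
$$\delta=\frac12-\frac2q,\qquad\eta=\Big(\frac{M^2\log b}{\sigma}\Big)^3b^{-\delta}.$$

**Theorem 1 (Dimension-free approximation).** *Under (A1) and (A2), the following hold for either estimator.*

*(i) The 1-Wasserstein distance between $(T-ET)/(\sigma\sqrt b)$ and $N(0,1)$ is at most $C\eta$.*

*(ii) $E|\hat\tau^2-\tau^2|\le C\eta\sigma^2$.*

*(iii) $0\le\tau^2-\sigma^2\le CM^4(\log b)^2(\mathcal N/b)^\delta$.*

**Theorem 2 (Validity without refitting).** *Assume (A1) and (A2). Let $b\to\infty$, $r\to\infty$ and $\eta\to0$, and let $s=s_b\ge1$ be arbitrary. The interval of Algorithm 1 contains $\theta_b$ with probability*
$$2\Phi(z_{1-\alpha/2}\,\tau/\sigma)-1+o(1)\ \ge\ 1-\alpha-o(1).$$
*This probability tends to $1-\alpha$ if $M^4(\log b)^2(\mathcal N/b)^\delta=o(\sigma^2)$. For fixed $s\ge2$, the Student $t_{s-1}$ interval formed from the bag estimates has limiting coverage $1-\alpha$, with no condition on $\mathcal N$.*

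*Proof sketch.* Deleting unit $j$ changes $D_i$ by an amount $H_{ij}$. The matrix $H$ is a sum of two rescaled hat matrices and a remainder that is quadratic in their entries. The hat matrices have operator norm $O(\log b)$, and the remainder has small row and column sums. Thus $H$ has small operator norm, although the absolute row sums of $H$ itself may be large. It follows that sums of products of deletion effects concentrate. Both the variance estimate and the random variance in Stein's method are built from such sums. Appendix A gives the full argument.

#### 3.1.1 Computational complexity

The vectors $f$ and $g$ need at most one further solve each, with matrices that are already factored. The number $c_{ii}$ enters (6) only when $w_i=1$, and it is then an ordinary ridge leverage. With direct solvers the total cost is $O(sb^3+srb)$, as for the original cBLB.

## 4 Examples

### 4.1 Arbitrary Dimension and Nuisance Misspecification

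**Proposition 1.** *Assume (A1), and for DML assume also $\pi_a\ge\varepsilon$. Suppose that $q>4$, $L\ge1$, $\|Y\|_{2q}\le L$, and*
$$\|\psi(X)\|_q\le L\{E\psi(X)^2+\|\psi\|_{\mathcal H}^2/b\}^{1/2}\quad\text{for all }\psi\in\mathcal H.\tag{7}$$
*Then (A2) holds with $M=CL^2\log b$. If in addition $\operatorname{Var}(Y\mid A,X)\ge\sigma_0^2$ and the constant function $1$ has RKHS norm at most $L$, then $\sigma\ge\sigma_0(1-CLb^{-1/2}\log b)$.*

For example, take $\mathcal K(x,x')=(1+x^\top x'/p)^k$ with $k$ fixed, and let $X$ have any log-concave law on $[-1,1]^p$. Under a log-concave law, polynomials of degree at most $k$ satisfy $\|\psi\|_q\le C(q,k)\|\psi\|_2$ in every dimension [21]. So (7) holds for every $q$.

Suppose also that overlap is strict and that $Y$ is bounded, with conditional variance bounded below. Taking $q$ large makes the errors in Theorem 1(i) and (ii) of order $b^{-1/2+o(1)}$, uniformly in $p$. The regression and the propensity are otherwise arbitrary measurable functions.

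### 4.2 Undercoverage with Frozen Scores

**Proposition 2.** *Fix $t>0$, $\zeta\in(0,1)$ and $s\ge1$. Let $X$ be uniform on $\{-1,1\}$ and $\pi_1(x)=(1+\zeta x)/2$. Let $Y$ be a uniform random sign independent of $(A,X)$. Use minimax weights with $\mathcal K(x,x')=1+txx'/b$, so that $\theta_b=\theta=0$. Put $V=1-\zeta^2$ and*
$$\omega_1=\frac{tV}{tV+2\lambda K},\qquad\omega_2=\frac{(K-1)tV}{(K-1)tV+2K},\qquad\omega=\omega_1+(1-\omega_1)\omega_2 .$$
*As $b,r\to\infty$, cBLB with frozen scores has limiting coverage $2\Phi(z_{1-\alpha/2}/\varrho)-1$, where*
$$\varrho^2=\frac{V+\omega^2\zeta^2}{V+\omega_1^2\zeta^2},\qquad\sup_{t,\zeta}\varrho=1+\lambda(K-1).$$
*Algorithm 1 has limiting coverage $1-\alpha$.*

Section 1.2 is the case $\zeta=0.9$, $t=20$. For $K=10$ and $\lambda=\log2$, the supremum is about $7.24$, which corresponds to coverage of about 21.3%. In this family the worst case deteriorates as folds are added. There is no conflict with the theorem in [4], whose expansion does not hold along this sequence.

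### 4.3 Sharpness of the Moment Condition

**Proposition 3.** *There is a sequence of minimax problems, with a linear kernel, binary outcomes and $\pi_1=1/2$, that satisfies (A1) and the version of (A2) with $q=4$ and bounded $M$. Along it, $\sigma$ has a positive limit. Yet the standardized estimator has a non-Gaussian limit, and Algorithm 1 with $s=1$ covers $\theta_b$ with probability at most $1-e^{-1}+o(1)$.*

### 4.4 Practical Considerations

Scores and deletion effects come from the same fits, so comparing their variances is an inexpensive check on the original interval. When $\mathcal N$ is comparable to $b$, Algorithm 1 may be conservative. The Student interval, a standard device for independent groups [22], remains asymptotically exact.

## 5 Conclusions

Cross-fitted kernel minimax weights admit a valid bootstrap without refitting, even when the fits do not converge. It is enough to replace the frozen scores by deletion effects and to keep the original center.

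Two limitations remain. First, the results concern sampling variability around $\theta_b$. They give coverage of $\theta$ for DML with known propensities, and more generally whenever $\sqrt n(\theta_b-\theta)/\sigma\to0$. They do not remove confounding bias left by a small bag or a poor kernel. Second, the proof uses squared loss, fixed penalties and a fixed number of folds. Estimated hyperparameters, hinge-loss learners and outcome-weighted policy learning are not covered.

## Appendix A. Proofs of Theorems 1 and 2

**Proof roadmap.** Lemma A.1 shows that the fitted operator dominates the feature covariance up to a logarithm. Lemma A.2 uses this to bound the leave-two-out matrix. Lemma A.3 turns that bound into concentration. We then apply Stein's method and aggregate over bags.

**Standard inequalities.** We use the following results.

*Matrix Bernstein* [23, Theorem 7.7.1]. Let $S_i$ be independent, centered, self-adjoint matrices with $\|S_i\|\le\beta$ and $\sum_iES_i^2\preceq\mathsf V$. For $x\ge\|\mathsf V\|^{1/2}+\beta/3$,
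$$P\Big(\Big\|\sum_iS_i\Big\|>x\Big)\le\frac{8\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{x^2/2}{\|\mathsf V\|+\beta x/3}\Big).$$
For operators with trace-class $\mathsf V$, we apply this to increasing finite-rank compressions.

*Efron–Stein* [17]. Let $U$ be a function of independent variables, and let $U_j$ be any function that does not involve the $j$th. Then $\operatorname{Var}U\le\sum_jE(U-U_j)^2$.

*Its $L_p$ form.* In the same setting, for $1<p<\infty$ and $U,U_j\in L_p$,
$$\|U-EU\|_p\le C_p\Big\|\Big\{\sum_j(U-U_j)^2\Big\}^{1/2}\Big\|_p.\tag{8}$$
To see this, let $E_j$ condition on the first $j$ variables. The martingale differences of $U$ are $(E_j-E_{j-1})(U-U_j)$. Burkholder's inequality [24] bounds the left side of (8) by a multiple of the $L_p$ norm of their square function. Stein's inequality [25] states that $\|\{\sum_j(E_jV_j)^2\}^{1/2}\|_p\le C_p\|(\sum_jV_j^2)^{1/2}\|_p$ for any filtration and any variables $V_j$. Applying it to $(E_j)$ and to $(E_{j-1})$ gives (8).

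**Test units.** Let the pairs $(Z_i,\tilde Z_i)$ be independent across $i$, with both coordinates of law $P$ and any dependence within a pair. A tilde marks a quantity computed with $\tilde Z_i$ in position $i$. For example, $\tilde\mu_i=\langle\tilde\xi_i,f_{-i}\rangle$.

For one term (3), set
$$R=\frac{Q+Q^*}2,\qquad\Gamma=\sum_iE\,\xi_i\otimes\xi_i,\qquad G=\sum_i(\xi_i\otimes\xi_i+\tilde\xi_i\otimes\tilde\xi_i).$$
Let $\Lambda\ge1$ be the least number such that $\mathrm{Id}+\Gamma+G\preceq\Lambda R$ for all $2K$ terms.

**Lemma A.1.** *Under (A1), $\|\Lambda\|_k\le C_k\log b$ for every $k<\infty$.*

*Proof.* By (A1), $\operatorname{tr}\Gamma\le\kappa b$ and $\sum_iE\,w_i\xi_i\otimes\xi_i\succeq\varepsilon\Gamma/2$. For $t\ge1$, let $S=(\Gamma+t\,\mathrm{Id})^{-1/2}$. Let $G_0$ be any of the three sums
$$\sum_i\xi_i\otimes\xi_i,\qquad\sum_i\tilde\xi_i\otimes\tilde\xi_i,\qquad\sum_iw_i\,\xi_i\otimes\xi_i .$$
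The summands of $S(G_0-EG_0)S$ are independent and have norm at most $\kappa/t$. Their total variance is bounded by $\mathsf V=(\kappa/t)(S\Gamma S+e\otimes e)$, for any unit vector $e$. Here $\kappa/t\le\|\mathsf V\|\le2\kappa/t$ and $\operatorname{tr}\mathsf V/\|\mathsf V\|\le1+\kappa b$.

So for $t\ge C$, outside an event of probability $Cbe^{-t/C}$, all three sums satisfy
$$\pm(G_0-EG_0)\preceq\tfrac\varepsilon4(\Gamma+t\,\mathrm{Id}).$$
The third sum and (4) then give
$$\Gamma\preceq\frac4\varepsilon\sum_iw_i\,\xi_i\otimes\xi_i+t\,\mathrm{Id}\preceq CtR.$$
The first two give $G\preceq4\Gamma+2t\,\mathrm{Id}\preceq CtR$. Thus $P(\Lambda>Ct)\le Cbe^{-t/C}$ for $t\ge C$, and integration completes the proof. ∎

**The leave-two-out matrix.** Let $\tilde D_i$ be the deletion effect of $\tilde Z_i$ in the sample where it replaces $Z_i$. For $j\ne i$, let $\tilde D_i^{(j)}$ be the same effect after unit $j$ has been removed. Put
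$$H_{ij}=\tilde D_i-\tilde D_i^{(j)},\qquad H_{ii}=0 .$$

Let $N_i$ be one plus the sum, over all $2K$ terms, of the absolute values of $\ell_i,d_i,y_i,\mu_i,\nu_i$ and their tilde versions. Put $\bar N=(b^{-1}\sum_iN_i^q)^{1/q}$. Then $\max_iN_i\le b^{1/q}\bar N$, and (A2) gives $\|N_i\|_q\lesssim M$ and $\|\bar N\|_q\lesssim M$.

Let $\hat{\mathcal N}$ be the sum over terms of $\operatorname{tr}\{G(G+\mathrm{Id})^{-1}\}$. Since $G$ has rank at most $2b$, we have $\hat{\mathcal N}\lesssim b$. The trace is concave in $G$, and $EG=2\Gamma$ is bounded by $2b\Sigma$ or $2b(\Sigma\oplus\Sigma)$. Hence $E\hat{\mathcal N}\lesssim\mathcal N$.

**Lemma A.2.** *For every realization,*
$$|\tilde D_i|\lesssim N_i^2,\qquad\|H\|_{\rm op}\lesssim\Lambda^2b^{2/q}\bar N^2,\qquad\|H\|_{\rm F}^2\lesssim\Lambda^2\,b\,\bar N^4(\hat{\mathcal N}/b)^{2\delta}.$$

*Proof.* It suffices to treat one term. By (4), the operator $Q'$ of any subsample satisfies $\|Q'^{-1}\|\le2/\lambda$ and $\langle x,Q'^{-1}x\rangle\ge0$. So every inner product $\langle\xi,Q'^{-1}\xi'\rangle$ between features is $O(1)$. The first claim now follows from (5).

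*Step 1: hat matrices.* The operator $R^{-1/2}QR^{-1/2}$ is the identity plus a skew-adjoint operator. Therefore $\|R^{1/2}Q^{-1}R^{1/2}\|\le1$.

Let $\Xi$ have the $2b$ columns $\xi_i,\tilde\xi_i$, so that $\Xi\Xi^*=G$. From $\mathrm{Id}+G\preceq\Lambda R$ we get
$$\|R^{-1/2}\Xi\|_{\rm op}^2\le\Lambda,\qquad\|R^{-1/2}\Xi\|_{\rm F}^2\le\Lambda\hat{\mathcal N}.$$
Hence $\Xi^*Q^{-1}\Xi$ has operator norm at most $\Lambda$ and squared Frobenius norm at most $\Lambda^2\hat{\mathcal N}$. The same is true of its blocks, including $(c_{ij})$.

Define $J_{ij}=\langle\tilde\xi_i,Q_{-i}^{-1}\xi_j\rangle$, and define $J'_{ij}$ in the same way with $Q^*$ in place of $Q$. The resolvent identity gives
$$J_{ij}=\langle\tilde\xi_i,Q^{-1}\xi_j\rangle+w_i\langle\tilde\xi_i,Q_{-i}^{-1}\xi_i\rangle\,c_{ij}.$$
The multiplier of $c_{ij}$ is bounded and depends only on $i$. So $J$, and likewise $J'$, satisfies the same two norm bounds up to constants. With $\rho_{ij}=|c_{ij}|+|c_{ji}|+|J_{ij}|+|J'_{ij}|$, we obtain
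$$\rho_{ij}\lesssim1,\qquad\max_i\sum_j(\rho_{ij}^2+\rho_{ji}^2)\lesssim\Lambda^2,\qquad\sum_{i,j}\rho_{ij}^2\lesssim\Lambda^2\hat{\mathcal N}.\tag{9}$$

*Step 2: the second deletion.* In any sample containing $j$, subtracting the equations for $f$ and $f_{-j}$ gives
$$f-f_{-j}=Q^{-1}\xi_j\,(y_j-w_j\langle\xi_j,f_{-j}\rangle)=Q_{-j}^{-1}\xi_j\,(y_j-w_j\langle\xi_j,f\rangle).\tag{10}$$
Fix $i\ne j$. Write $N_{ij}=N_i+N_j$, $e_j=y_j-w_j\mu_j$ and $e_j'=d_j-w_j\nu_j$.

The first form of (10) gives $f_{-j}-f_{-i}=Q^{-1}(e_i\xi_i-e_j\xi_j)$. Thus $\langle\xi_i,f_{-j}\rangle=O(N_{ij})$. Two applications of Sherman–Morrison give
$$\langle\xi_j,Q_{-ij}^{-1}\xi_i\rangle=(1+w_i\langle\xi_i,Q_{-ij}^{-1}\xi_i\rangle)(1+w_jh_j)\,c_{ji}=O(\rho_{ij}).$$
Now use the second form of (10) to delete $i$ from the sample without $j$. This yields
$$\langle\xi_j,f_{-j}-f_{-ij}\rangle=O(N_{ij}\rho_{ij}).$$
Then use the first form to delete $j$ from the sample without $i$:
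$$\Delta\mu:=\langle\tilde\xi_i,f_{-i}-f_{-ij}\rangle=J_{ij}(y_j-w_j\langle\xi_j,f_{-ij}\rangle)=J_{ij}e_j+O(N_{ij}\rho_{ij}^2).$$
Replacing $(Q,y)$ by $(Q^*,d)$ gives
$$\Delta\nu:=\langle\tilde\xi_i,g_{-i}-g_{-ij}\rangle=J'_{ij}e'_j+O(N_{ij}\rho_{ij}^2).$$
Finally,
$$\Delta h:=\langle\tilde\xi_i,(Q_{-i}^{-1}-Q_{-ij}^{-1})\tilde\xi_i\rangle=-w_j(1+w_j\langle\xi_j,Q_{-ij}^{-1}\xi_j\rangle)J_{ij}J'_{ij}=O(\rho_{ij}^2).$$

*Step 3: the matrix $H$.* The entry $H_{ij}$ is the value of (5) for the test unit at $(\tilde\mu_i,\tilde\nu_i,\tilde h_i)$, minus its value at $(\tilde\mu_i-\Delta\mu,\tilde\nu_i-\Delta\nu,\tilde h_i-\Delta h)$. Changing the first two arguments contributes exactly
$$\frac{(\tilde d_i-\tilde w_i\tilde\nu_i)\Delta\mu+(\tilde y_i-\tilde w_i\tilde\mu_i)\Delta\nu+\tilde w_i\,\Delta\mu\,\Delta\nu}{1+\tilde w_i\tilde h_i}.$$
The derivative in the third argument is $O(N_{ij}^2)$ on $[0,\infty)$. Therefore
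$$H_{ij}=\alpha_iJ_{ij}e_j+\beta_iJ'_{ij}e'_j+O(N_{ij}^2\rho_{ij}^2),\tag{11}$$
where $\alpha_i$ and $\beta_i$ do not depend on $j$ and are at most $N_i$ in absolute value.

The first two terms of (11) are $J$ and $J'$ multiplied on each side by diagonal matrices. Their operator norms are $O(\Lambda\max_iN_i^2)$, also after their diagonals are removed. By (9), the absolute row and column sums of the remainder are $O(\Lambda^2\max_iN_i^2)$. Schur's test now gives the second claim.

For the third claim, (11) gives $|H_{ij}|\lesssim N_{ij}^2\rho_{ij}$. By Hölder's inequality and (9),
$$\sum_{i,j}N_{ij}^4\rho_{ij}^2\le\Big(\sum_{i,j}N_{ij}^q\rho_{ij}^2\Big)^{4/q}\Big(\sum_{i,j}\rho_{ij}^2\Big)^{1-4/q}\lesssim\Lambda^2b^{4/q}\bar N^4\hat{\mathcal N}^{1-4/q}.$$
Since $1-4/q=2\delta$, this is the stated bound. ∎

**Lemma A.3.** *Let the quadruples $(Z_i,\tilde Z_i,Z_i',\tilde Z_i')$ be independent across $i$, with every coordinate of law $P$. Define $\tilde D_i$ from the first two coordinates and $\tilde D_i'$ from the last two. Under (A1) and (A2), $U=\sum_i\tilde D_i\tilde D_i'$ satisfies*
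$$E|U-EU|\lesssim M^4(\log b)^3b^{1-\delta}.$$

*Proof.* Let $H$ and $H'$ be the two leave-two-out matrices. Take the larger of the two values of $\Lambda$, and likewise of $\bar N$. The variable
$$U_j=\sum_{i\ne j}(\tilde D_i-H_{ij})(\tilde D_i'-H'_{ij})$$
does not involve the $j$th quadruple, and
$$U-U_j=\tilde D_j\tilde D_j'+(H^\top\tilde D')_j+(H'^\top\tilde D)_j-\sum_iH_{ij}H'_{ij}.$$
Cauchy–Schwarz in each column gives $\sum_j(\sum_iH_{ij}H'_{ij})^2\le\|H\|_{\rm op}^2\|H'\|_{\rm F}^2$. Both $\sum_i\tilde D_i^2$ and $\sum_i(\tilde D_i')^2$ are $O(b\bar N^4)$. Lemma A.2 thus gives
$$\sum_j(U-U_j)^2\lesssim\Lambda^6\,b^{1+4/q}\,\bar N^8 .$$
Apply (8) with a fixed $p\in(1,q/4)$. Hölder's inequality and Lemma A.1 give $\|\Lambda^3\bar N^4\|_p\lesssim M^4(\log b)^3$. Since $1/2+2/q=1-\delta$, the claim follows. ∎

### Proof of Theorem 1

**Part (iii).** Take $\tilde Z=Z$, so that $\tilde D_i=D_i$. Efron–Stein with $U_j=T_{-j}+ED_j$ gives $\sigma\le\tau$. In particular $\sigma\lesssim M^2$, which we use below to compare powers of $M^2/\sigma$.

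Since $T_{-i}$ is independent of $Z_i$, orthogonal projection gives
$$\operatorname{Var}T\ge\sum_i\operatorname{Var}E(T\mid Z_i)=\sum_i\operatorname{Var}E(D_i\mid Z_i).$$
Applying Efron–Stein conditionally on $Z_i$, we obtain
$$b(\tau^2-\sigma^2)\le\sum_iE\operatorname{Var}(D_i\mid Z_i)\le E\|H\|_{\rm F}^2\lesssim b\,E\{\Lambda^2\bar N^4(\hat{\mathcal N}/b)^\delta\}.$$
The last step uses $\hat{\mathcal N}\lesssim b$. Hölder's inequality with exponents $1/\delta$, $q/4$ and $1/\delta$ proves (iii).

**Part (ii).** Lemma A.3, with all four coordinates equal, gives
$$E\Big|b^{-1}\sum_iD_i^2-ED_1^2\Big|\lesssim M^4(\log b)^3b^{-\delta}.$$
Deleting unit $j$ changes $\sum_iD_i$ by $D_j+\sum_iH_{ij}$. Hence
$$\operatorname{Var}(b\bar D)\lesssim E\Big(\sum_jD_j^2+b\|H\|_{\rm op}^2\Big)\lesssim M^4(\log b)^4b^{1+4/q}.$$
Since $\|\bar D\|_2\lesssim M^2$, it follows that $E|\bar D^2-(ED_1)^2|\lesssim M^4(\log b)^2b^{-\delta}$. The two bounds prove (ii).

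**Part (i).** Let $Z'$ be an independent copy of the bag, and let $Z^{[i]}$ be $Z$ with $Z_i$ replaced by $Z_i'$. Form $Z^t$ by making each such replacement independently with probability $t$. Put $\Delta_i=T(Z)-T(Z^{[i]})$. Let $\Delta_i^t$ be the same difference, between $Z_i$ and $Z_i'$ in position $i$, with the other units taken from $Z^t$.

For square-integrable $\Psi$, Chatterjee's identity [12] reads
$$\operatorname{Cov}\{\Psi(Z),T(Z)\}=\frac12\int_0^1\sum_iE\big[\{\Psi(Z)-\Psi(Z^{[i]})\}\Delta_i^t\big]\,dt.\tag{12}$$
Indeed, the derivative of $E\{\Psi(Z)T(Z^t)\}$ is $-\sum_iE\{\Psi(Z)\Delta_i^t\}$. Exchanging $Z_i$ and $Z_i'$ and integrating gives (12).

Put $U_t=\frac12\sum_i\Delta_i\Delta_i^t$. Taking $\Psi=T$ gives $\int_0^1EU_t\,dt=b\sigma^2$. Each of $\Delta_i$ and $\Delta_i^t$ is a difference of two deletion effects, with test units $Z_i$ and $Z_i'$. So $U_t$ is a combination of four sums covered by Lemma A.3.

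Let $W=(T-ET)/(\sigma\sqrt b)$. By Stein's method [26], the Wasserstein distance is at most the supremum of $|E\{\chi'(W)-W\chi(W)\}|$ over functions with $|\chi'|\le1$ and $|\chi''|\le2$. Such a function satisfies
$$|\chi(W)-\chi(W-x)-x\chi'(W)|\le\min(2|x|,x^2)\le2|x|^{1+2\delta}.$$
Using (12) with $\Psi=\chi(W)$, we get
$$|E\{\chi'(W)-W\chi(W)\}|\le\sup_t\frac{E|U_t-EU_t|}{b\sigma^2}+\sup_t\frac{\sum_iE\{|\Delta_i|^{1+2\delta}|\Delta_i^t|\}}{(\sigma\sqrt b)^{2+2\delta}}.$$
The first term is $O(\eta)$ by Lemma A.3. Both differences have $L_{q/2}$ norm $O(M^2)$, and $2+2\delta=3-4/q\le q/2$. So the second term is $O\{(M^2/\sigma)^{2+2\delta}b^{-\delta}\}=O(\eta)$. ∎

### Proof of Theorem 2

**The center.** The standardized bag estimates are i.i.d. with variance one, and they converge in law to $N(0,1)$. They therefore converge in 2-Wasserstein distance. That distance does not increase under normalized sums of centered i.i.d. variables, as coupling the summands independently shows. So the average $\bar\theta$ of the bag estimates satisfies
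$$\sqrt n(\bar\theta-\theta_b)/\sigma\Rightarrow N(0,1)$$
for every sequence $s_b$. The claim about the Student interval follows by continuous mapping.

**The quantiles.** Subtract $T/b$ from a replicate and multiply by $\sqrt n/\tau$. Given the bag, the result is a sum of $n$ centered i.i.d. terms. Its variance is $\hat\tau^2/\tau^2$, which tends to one in probability by Theorem 1(ii) and $\sigma\le\tau$. Each term is bounded by
$$\frac{2\max_i|D_i|}{\tau\sqrt n}=O_p\Big(\frac{M^2}{\sigma}b^{-\delta}\Big)=o_p(1).$$
The Berry–Esseen inequality and $r\to\infty$ show that the empirical $\beta$-quantile $\hat z_\beta$ of these normalized replicates tends to $z_\beta$ in probability.

Moreover, $\min(\beta,1-\beta)\,\hat z_\beta^2$ is at most the mean square of the normalized replicates. That mean square has expectation $E\hat\tau^2/\tau^2\le1$. So $\hat z_\beta$ is bounded in $L_2$, and $\hat z_\beta\to z_\beta$ in $L_1$. The same then holds for its average over any number of bags.

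**Coverage.** The endpoints are therefore $\bar\theta\pm\tau n^{-1/2}\{z_{1-\alpha/2}+o_p(1)\}$. Slutsky's lemma, applied along subsequences on which $\sigma/\tau$ converges in $[0,1]$, gives the coverage formula. Theorem 1(iii) gives the inequality and the condition for exactness. ∎

## Appendix B. Proofs of the Propositions

### Proof of Proposition 1

**Moments.** The bounds for $\ell_i,d_i,y_i$ are immediate. Take $\tilde Z=Z$. By (4), $R\preceq(1+2\kappa/\lambda)R_{-i}$, so $\mathrm{Id}+\Gamma+G\preceq C\Lambda R_{-i}$. Hence
$$\langle f_{-i},R_{-i}f_{-i}\rangle=\sum_{j\ne i}y_j\langle\xi_j,f_{-i}\rangle\le\Big(\sum_jy_j^2\Big)^{1/2}\{C\Lambda\langle f_{-i},R_{-i}f_{-i}\rangle\}^{1/2}.$$
It follows that
$$\langle f_{-i},(\mathrm{Id}+\Gamma)f_{-i}\rangle\lesssim\Lambda^2\sum_jy_j^2.\tag{13}$$
The same bound holds for $g_{-i}$ and for $g$, with $d_j$ in place of $y_j$.

Given the other units, $\mu_i=\psi(X_i)$, where $\psi$ is $f_{-i}$ or one of its two components. This function satisfies
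$$E\psi(X)^2+\|\psi\|_{\mathcal H}^2/b\le(K/b)\langle f_{-i},(\mathrm{Id}+\Gamma)f_{-i}\rangle .$$
Apply (7) conditionally, and then (13), Hölder's inequality and Lemma A.1. The result is
$$\|\mu_i\|_q\lesssim L\,\|\Lambda\|_{2q}\,\Big\|\Big(b^{-1}\sum_jy_j^2\Big)^{1/2}\Big\|_{2q}\lesssim L^2\log b .$$
The argument for $\nu_i$ is the same.

**Variance.** For either estimator, $\sum_FT_{F,1}=\sum_j\beta_jY_j$. The coefficients depend only on covariates and treatments, and they vanish on controls. Conditioning on covariates and treatments gives
$$\operatorname{Var}T\ge\sigma_0^2\,E\sum_j\beta_j^2\ge\frac{\sigma_0^2}b\Big(E\sum_j\beta_j\Big)^2 .$$
To evaluate $\sum_j\beta_j$, set every outcome equal to one. Then
$$T_{F,1}=|F|+\Big\langle\sum_{i\in F}(1-I_i\gamma_i)\phi_i,\ \hat m-1\Big\rangle,\qquad\|\hat m-1\|_{\mathcal H}\le\|1\|_{\mathcal H}\le L .$$
For DML the inner product has mean zero. For minimax weights the imbalance is $\lambda\hat\gamma$, and $\hat\gamma$ is the second component of $g$. So (13) gives $\|\hat\gamma\|\lesssim\Lambda\sqrt b$. In both cases $E\sum_j\beta_j\ge b-CL\sqrt b\log b$. ∎

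### Proof of Proposition 2

Consider the treated arm; the control arm is symmetric. Treatment has probability $1/2$, and among treated units $X$ has mean $\zeta$ and variance $V$. Use the basis $(1,x-\zeta)$ and divide the normal equations by $b$. The RKHS penalty matrix tends to $\operatorname{diag}(0,1/t)$. The Gram matrix of the treated units in one fold tends in probability to $\operatorname{diag}(1,V)/(2K)$.

The right side of the equations for $\hat\gamma$ tends to $(1,-\zeta)/K$. Therefore
$$\hat\gamma(x)\to2-2\omega_1\zeta(x-\zeta)/V$$
in probability. The remaining imbalance in the two basis functions, divided by $b$, tends to $(0,-(1-\omega_1)\zeta/K)$.

A treated unit $j$ also trains the regressions for $K-1$ other folds. Through them, $Y_j$ receives the further limiting coefficient
$$-(K-1)\,\frac{(1-\omega_1)\zeta}{K}\cdot\frac{X_j-\zeta}{(K-1)V/(2K)+1/t}=-2(1-\omega_1)\omega_2\,\zeta(X_j-\zeta)/V .$$
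Its total coefficient thus tends to $2-2\omega\zeta(X_j-\zeta)/V$. The convergence is uniform in $j$, because a coefficient depends on $j$ only through its fold, arm and covariate value. The central limit theorem for the signs, given the design, yields
$$T/\sqrt b\Rightarrow N(0,\,4+4\omega^2\zeta^2/V).$$

Since $\hat m(\pm1)=O_p(b^{-1/2})$, the frozen scores equal $(2A_i-1)\gamma_iY_i+o_p(1)$ uniformly in $i$. They are uniformly bounded in probability, and their empirical variance tends to $4+4\omega_1^2\zeta^2/V$. The conditional Berry–Esseen inequality then gives the stated coverage.

Next,
$$\varrho\le\frac\omega{\omega_1}=1+\frac{2\lambda K(K-1)}{(K-1)tV+2K}\le1+\lambda(K-1).$$
Letting $V\to0$ with $tV$ fixed, and then $tV\to0$, approaches this bound.

Finally, Proposition 1 applies with $L=\sqrt2$ and $\sigma_0=1$, and $\mathcal N\le2$. Theorem 2 gives exact limiting coverage for Algorithm 1. ∎

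### Proof of Proposition 3

Take $\mathcal K(x,x')=xx'$ and $Y=A$, with $A$ a fair coin independent of $X$. Let $X=1$ with probability $1/b$, and $X=b^{-3/4}$ otherwise. Let $S$ count the units with $X=1$. All moments of $S$ are bounded in $b$.

The vectors $f_{-i}$ and $g_{-i}$ are independent of $X_i$ and have norm $O(b^{1/4}+S)$. Since $EX_i^4\le2/b$, the fourth moments of $\mu_i$ and $\nu_i$ are bounded.

The control terms of $T$ vanish. The numbers of treated units with $X=1$ in the folds converge to independent Poisson variables $S_F$ with mean $1/(2K)$. Write $S_+=\sum_FS_F$. The other units contribute $O(b^{-1/2})$ to each sum of squares. So (2) gives
$$\frac T{\sqrt b}\Rightarrow W_*=\frac1{2K^2}\sum_F\frac1{\lambda+S_F}\Big(1+\frac{\lambda(K-1)}{1+S_+-S_F}\Big).$$
Moments converge as well, because $0\le T\lesssim(b^{1/4}+S)^2$. The limit is discrete and nonconstant, so it is not Gaussian, and $\sigma^2\to\operatorname{Var}W_*>0$. It attains its maximum $w_*$ only when $S_+=0$. In particular $w_*>EW_*$.

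The event $S=0$ has limiting probability $e^{-1}$. On it,
$$T/b-\theta_b=b^{-1/2}\{w_*-EW_*+o_p(1)\}.$$
On the same event, (5) gives $\max_i|D_i|=O(b^{-1/2})$. Both endpoints are then within $O_p(b^{-1})$ of $T/b$. So, given $S=0$, the interval misses $\theta_b$ with probability tending to one. ∎

## References

[1] Kallus, N. Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21 (2020).

[2] Hirshberg, D.A., Wager, S. Augmented minimax linear estimation. *Ann. Statist.* 49 (2021).

[3] Chernozhukov, V., et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21 (2018).

[4] Kosko, M., Bargagli-Stoffi, F.J., Wang, L., Santacatterina, M. Fast uncertainty quantification for kernel-based estimators in large-scale causal inference. arXiv:2603.13662.

[5] Kleiner, A., Talwalkar, A., Sarkar, P., Jordan, M.I. A scalable bootstrap for massive data. *J. R. Stat. Soc. B* 76 (2014).

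[6] Tang, Z., Westling, T. Consistency of the bootstrap for asymptotically linear estimators based on machine learning. Preprint (2024).

[7] Lin, Z., Han, F. Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

[8] Accounting for nuisance parameter uncertainty in two-stage, doubly robust, and double machine learning estimation. arXiv:2612.39181.

[9] Li, L., Wu, P. Variance inference beyond the sandwich for asymptotically linear estimators with second-order remainders. arXiv:2603.14561.

[10] Jiang, K., Mukherjee, R., Sen, S., Sur, P. A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

[11] Fava, B. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

[12] Chatterjee, S. A new method of normal approximation. *Ann. Probab.* 36 (2008).

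[13] Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143 (2009).

[14] The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

[15] Lachièze-Rey, R., Peccati, G. New Berry–Esseen bounds for functionals of binomial point processes. *Ann. Appl. Probab.* 27 (2017).

[16] Trauthwein, T. Quantitative CLTs on the Poisson space via Skorohod estimates and $p$-Poincaré inequalities. Preprint (2022).

[17] Efron, B., Stein, C. The jackknife estimate of variance. *Ann. Statist.* 9 (1981).

[18] Houdré, C. The iterated jackknife estimate of variance. *Statist. Probab. Lett.* 35 (1997).

[19] Cattaneo, M.D., Jansson, M., Newey, W.K. Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113 (2018).

[20] Bruns-Smith, D., Dukes, O., Feller, A., Ogburn, E.L. Augmented balancing weights as linear regression. arXiv:2304.14545.

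[21] Carbery, A., Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).

[22] Ibragimov, R., Müller, U.K. $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28 (2010).

[23] Tropp, J.A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).

[24] Burkholder, D.L. Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973).

[25] Stein, E.M. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton University Press (1970).

[26] Chen, L.H.Y., Goldstein, L., Shao, Q.-M. *Normal Approximation by Stein's Method.* Springer (2011).
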